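# A Fourier Series Proof of the Mack–Müller Theorem on Adaptive Kernel Regression

Claude

*Autonomous unpublished manuscript*

Mack and Müller (*J. Multivariate Anal.* **23** (1987)) showed that the normalized error of the kernel regression estimate at a point, with bandwidth $tn^{-1/(d+4)}$, converges weakly to a Gaussian process in $t\in[a,b]$. We give a short proof under their assumptions. The data are i.i.d., the kernel is a compactly supported density with mean zero and bounded first partials, and the design density is positive at the point. The design density and the regression function have second partials continuous there, as are the conditional moments of orders $2$ and $2+\delta$. We expand the rescaled kernel in a cosine series in $t$. The coefficients are kernels with summable $L^2$ norms, so the theorem follows term by term from the central limit theorem at a single bandwidth. No tightness criterion is used.

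*Key words and phrases:* kernel regression, bandwidth process, absolutely convergent Fourier series, weak convergence in $C[a,b]$, adaptation.

## 1. INTRODUCTION

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with density $p$. Write $f$ for the density of $X$, put $h(z)=\int y\,p(z,y)\,dy$, and let $r=h/f$ be the regression function. Fix a point $x$ with $f(x)>0$, and numbers $0<a<b<\infty$. For a kernel $w$ and the bandwidth $b_n(t)=tn^{-1/(d+4)}$, the estimate of $r(x)$ due to Nadaraya [9] and Watson [14] is $r_n(t)=h_n(t)/f_n(t)$, where

$$
h_n(t)=\frac1{nb_n(t)^d}\sum_j w\Big(\frac{x-X_j}{b_n(t)}\Big)Y_j,\qquad
f_n(t)=\frac1{nb_n(t)^d}\sum_j w\Big(\frac{x-X_j}{b_n(t)}\Big),
$$

and $0/0$ is read as $1$. The best value of $t$ is unknown and has to be estimated. To justify doing so, one studies the whole process

$$
R_n(t)=n^{2/(d+4)}[r_n(t)-r(x)],\qquad a\le t\le b. \tag{1}
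$$

This approach originates with Krieger and Pickands [6] and Abramson [1], who dealt with densities. Mack and Müller [7] proved that $R_n$ has a Gaussian limit under the conditions recalled in Section 2. They obtain tightness of the centered versions of $h_n$ and $f_n$ from a moment criterion based on chaining (Billingsley [2, Theorem 12.3]). They then compute three covariances and give a further tightness argument for a product of processes.

Later treatments of random bandwidths include Boente and Fraiman [3] and Ziegler [15]. One can also appeal to entropy theorems such as van der Vaart and Wellner [13, Theorem 2.11.23], as Portier [12] does for nearest neighbors. The most elementary earlier argument known to us, and the closest to ours, is that of Martins-Filho and Saraiva [8] for local polynomial estimates with $d=1$. They center the responses, integrate the derivative of the process with respect to the bandwidth, and apply the Cauchy–Schwarz inequality. This gives stochastic equicontinuity without chaining. To reach a functional limit theorem by that route, one must still combine equicontinuity with finite-dimensional convergence through a compactness theorem, and control the bias uniformly in $t$.

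Our proof dispenses with equicontinuity, compactness, and a separate uniform bias estimate. It rests on a deterministic separation of variables,

$$
t^{-d}w(u/t)=\sum_{k\ge0}c_k(t)\phi_k(u),\qquad |c_k|\le1,\qquad \sum_{k\ge 0}\|\phi_k\|_{L^2}<\infty, \tag{2}
$$

in which the $c_k$ are cosines. By (2), a kernel sum with variable bandwidth is a series whose coefficients are kernel sums with one fixed bandwidth. Each coefficient, bias included, is asymptotically normal, and its mean absolute value is at most a constant times $\|\phi_k\|_{L^2}$. We may therefore pass to the limit term by term. The same series constructs the limit process and shows that its paths are continuous. None of the probabilistic calculations involves $t$.

The ingredients are classical. The summability in (2) is the easy case of Bernstein's theorem on absolutely convergent Fourier series (Zygmund [16, Chap. VI]), and its proof is a Fourier counterpart of the inequality used in [8]. Parzen [11] obtained uniform consistency from a Fourier representation of the kernel in the space variable. Embedding theorems and finite-rank approximations have been applied to random functions by Ibragimov [5] and by Ostrovsky and Sirota [10], among others. Truncating a series as we do is the device of [2, Theorem 4.2], and centering the responses is standard. Our contribution is the use of (2) to reduce the theorem of [7] to a single bandwidth.

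## 2. PRELIMINARIES

We keep the labels of [7]. The kernel is subject to the following conditions:

- (W1) $\int w=1$;
- (W2) $w\ge0$;
- (W3) $w$ has compact support;
- (W4) $\int z\,w(z)\,dz=0$;
- (W5) $w$ has bounded first partial derivatives.

The conditions on the distribution are:

- (A1), (A2), (A3) the functions $f$, $h$, and $g(z)=\int y^2p(z,y)\,dy$, respectively, exist and are continuous at $x$;
- (A4) for some $\delta>0$, the function $m(z)=\int|y|^{2+\delta}p(z,y)\,dy$ exists, is integrable, and is continuous at $x$;
- (B1), (B2) the functions $f$ and $r$, respectively, have partial derivatives up to order two near $x$, and those of order two are continuous at $x$.

All of these are in force throughout. As in [7], we write $Q(\psi)(x)=\int z^T\nabla^2\psi(x)z\,w(z)\,dz$. Put

$$
\varepsilon=n^{-1/(d+4)},\qquad U_j=(x-X_j)/\varepsilon,\qquad w_t(u)=t^{-d}w(u/t).
$$

Choose a closed ball $B$ centered at $0$ outside which $w_t$ vanishes for every $t\in[a,b]$. We write $\|\cdot\|$ for the norm of $L^2(B)$ and $\|\cdot\|_\infty$ for the norm of $C[a,b]$. Let $\mathcal K$ be the linear space of continuous functions $\phi$ on $\mathbb R^d$ that vanish outside $B$ and satisfy $\int u\,\phi(u)\,du=0$. On $\mathcal K$ define

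$$
T_n(\phi)=\varepsilon^2\sum_j\phi(U_j)[Y_j-r(x)],\qquad D_n(\phi)=\varepsilon^4\sum_j\phi(U_j).
$$

Since $n\varepsilon^d=\varepsilon^{-4}$, we have $f_n(t)=D_n(w_t)$. Setting $S_n(t)=T_n(w_t)$, we also have

$$
R_n(t)=S_n(t)/f_n(t)\qquad\text{whenever } f_n(t)\ne0. \tag{3}
$$

Every moment we need comes from the change of variables

$$
nE[\phi(U_1)\chi(Y_1)]=\varepsilon^{-4}\int\phi(u)\Big[\int\chi(y)\,p(x-\varepsilon u,y)\,dy\Big]du. \tag{4}
$$

Weak convergence is denoted by $\Rightarrow$. A path of $R_n$ can jump where $f_n$ vanishes. So $R_n\Rightarrow R$ in $C[a,b]$ means that, with probability tending to one, $R_n$ coincides with a random element of $C[a,b]$ that converges weakly to $R$.

Besides the Cramér–Wold device and the Slutsky and continuous mapping theorems [2], we use two textbook facts.

(i) *Lyapunov's theorem* [2, Theorem 7.3]. For each $n$ let $\xi_{n1},\dots,\xi_{nn}$ be i.i.d., with $nE|\xi_{n1}|^{2+\delta}\to0$. If the mean and variance of $\sum_j\xi_{nj}$ tend to finite limits $\mu$ and $\sigma^2$, then $\sum_j\xi_{nj}\Rightarrow N(\mu,\sigma^2)$. (Centering multiplies the absolute moment by at most $2^{2+\delta}$, and the case $\sigma=0$ is Chebyshev's inequality.)

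(ii) In a separable metric space, $Z_n\Rightarrow Z$ if $EF(Z_n)\to EF(Z)$ for every bounded $F$ with Lipschitz constant at most $1$ (Dudley [4, Theorem 11.3.3]).

We begin with the expansion (2). Let $c_k(t)=\cos\big(k\pi(t-a)/(b-a)\big)$.

**Lemma 1.** *There are $\phi_0,\phi_1,\ldots\in\mathcal K$ with $\sum_k\|\phi_k\|<\infty$ such that*

$$
w_t(u)=\sum_{k\ge0}c_k(t)\phi_k(u)\qquad\text{for all } t\in[a,b],\ u\in\mathbb R^d.
$$

*Moreover, $\int\phi_0=1$ and $\int\phi_k=0$ for $k\ge1$.*

*Proof.* By (W5), applied one coordinate at a time, $w$ is Lipschitz. By (W3) it is then bounded. Hence, with $t=a+(b-a)\theta/\pi$, the function $\gamma_u(\theta)=w_t(u)$ is Lipschitz on $[0,\pi]$, with a constant $L$ that does not depend on $u\in B$. For $u\notin B$ it is zero. Take its cosine coefficients,

$$
\phi_0(u)=\frac1\pi\int_0^\pi\gamma_u(\theta)\,d\theta,\qquad
\phi_k(u)=\frac2\pi\int_0^\pi\gamma_u(\theta)\cos k\theta\,d\theta\quad(k\ge1).
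$$

These are continuous in $u$ and vanish outside $B$. Since $\int w_t=1$ and $\int u\,w_t(u)\,du=0$ for every $t$, Fubini's theorem shows that $\phi_k\in\mathcal K$ and gives the stated integrals.

Integration by parts gives $k\phi_k(u)=-\frac2\pi\int_0^\pi\gamma_u'(\theta)\sin k\theta\,d\theta$. By Bessel's inequality,

$$
\sum_{k\ge1}k^2\phi_k(u)^2\le2L^2,\qquad\text{and so}\qquad\sum_{k\ge1}k^2\|\phi_k\|^2\le2L^2\operatorname{vol}(B).
$$

As $\sum k^{-2}<\infty$, the Cauchy–Schwarz inequality shows that $\sum_k|\phi_k(u)|$ and $\sum_k\|\phi_k\|$ are both finite. The cosine series of the continuous function $\gamma_u$ therefore converges uniformly, and its sum is $\gamma_u$. ∎

Because $T_n$ and $D_n$ are finite linear combinations of point evaluations, Lemma 1 gives

$$
S_n=\sum_{k\ge0}T_n(\phi_k)\,c_k,\qquad f_n=\sum_{k\ge0}D_n(\phi_k)\,c_k. \tag{5}
$$

## 3. CONVERGENCE OF THE PROCESSES $S_n(\cdot)$ AND $f_n(\cdot)$

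We first find the limit of a single coefficient of $S_n$. The first two moments of $Y-r(x)$ enter (4) through the functions

$$
q=h-r(x)f,\qquad v=g-2r(x)h+r(x)^2f.
$$

Here $q(x)=0$, and $v$ is continuous at $x$ with $v(x)=f(x)\operatorname{var}(Y\mid X=x)$.

Let $W$ be white noise on $B$, that is, a centered Gaussian process indexed linearly by $L^2(B)$ with $EW(\phi)W(\psi)=\int\phi\psi$. Define

$$
\beta(u)=\tfrac12u^T\nabla^2q(x)u,\qquad T(\phi)=\int_B\phi\beta+v(x)^{1/2}\,W(\phi).
$$

**Lemma 2.** *For each $\phi\in\mathcal K$ we have $T_n(\phi)\Rightarrow T(\phi)$. There are constants $C$ and $n_0$ such that, for all $\phi\in\mathcal K$ and $n\ge n_0$,*

$$
E|T_n(\phi)|\le C\|\phi\|,\qquad E|T(\phi)|\le C\|\phi\|. \tag{6}
$$

*Proof.* By (B1) and (B2), the function $q=[r-r(x)]f$ is continuously differentiable near $x$, and its gradient is differentiable at $x$. Since $q(x)=0$, Taylor's formula gives

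$$
\beta_n(u):=\varepsilon^{-2}\big[q(x-\varepsilon u)+\varepsilon u^T\nabla q(x)\big]\to\beta(u)\qquad\text{uniformly on } B.
$$

Write $T_n(\phi)=\sum_j\xi_{nj}$, where $\xi_{nj}=\varepsilon^2\phi(U_j)[Y_j-r(x)]$. From (4) and $\int u\,\phi(u)\,du=0$ we obtain

$$
\begin{aligned}
ET_n(\phi)&=\int\phi\beta_n\;\to\;\int\phi\beta,\\
\operatorname{var}T_n(\phi)&=\int\phi(u)^2v(x-\varepsilon u)\,du-\frac{[ET_n(\phi)]^2}{n}\;\to\;v(x)\|\phi\|^2,\\
nE|\xi_{n1}|^{2+\delta}&\le2^{1+\delta}\varepsilon^{2\delta}\int|\phi(u)|^{2+\delta}\big(m+|r(x)|^{2+\delta}f\big)(x-\varepsilon u)\,du\;\to\;0,
\end{aligned}
$$

the last because $m$ and $f$ are bounded near $x$. The convergence now follows from (i). The first two lines also give

$$
ET_n(\phi)^2\le\Big[\|\beta_n\|^2+\sup_{u\in B}v(x-\varepsilon u)\Big]\|\phi\|^2 .
$$

Likewise $ET(\phi)^2\le[\|\beta\|^2+v(x)]\,\|\phi\|^2$. Thus (6) holds with $C^2=\|\beta\|^2+v(x)+1$. ∎

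**Proposition 1.** *The series $S=\sum_kT(\phi_k)c_k$ converges in $C[a,b]$ almost surely, and $S_n\Rightarrow S$. For each $t$, we have $S(t)=T(w_t)$ almost surely.*

*Proof.* By (6) and Lemma 1, $E\sum_k|T(\phi_k)|<\infty$. So the series converges uniformly almost surely. The expansion of $w_t$ converges in $L^2(B)$, and $T$ is linear and continuous in mean square. Hence $S(t)=T(w_t)$ almost surely.

Let $S_n^K$ and $S^K$ be the partial sums over $k\le K$, and put $\rho_K=C\sum_{k>K}\|\phi_k\|$. By (5) and (6), for $n\ge n_0$,

$$
E\|S_n-S_n^K\|_\infty\le\rho_K,\qquad E\|S-S^K\|_\infty\le\rho_K.
$$

Lemma 2 applies to every linear combination of $\phi_0,\dots,\phi_K$. By the Cramér–Wold device, $(T_n(\phi_k))_{k\le K}\Rightarrow(T(\phi_k))_{k\le K}$, and so $S_n^K\Rightarrow S^K$ for each fixed $K$. For $F$ as in (ii), it follows that

$$
\limsup_{n\to\infty}|EF(S_n)-EF(S)|\le2\rho_K.
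$$

Since $\rho_K\to0$ as $K\to\infty$, the proof is complete. ∎

For the denominator, only a mean and a variance are needed.

**Proposition 2.** *We have $E\|f_n-f(x)\|_\infty\to0$.*

*Proof.* By (4), for $\phi\in\mathcal K$,

$$
ED_n(\phi)=\int\phi(u)f(x-\varepsilon u)\,du,\qquad
\operatorname{var}D_n(\phi)\le\varepsilon^4\int\phi(u)^2f(x-\varepsilon u)\,du.
$$

As $f$ is continuous at $x$, this gives $E|D_n(\phi)-f(x)\int\phi|\le\eta_n\|\phi\|$, where $\eta_n\to0$ does not depend on $\phi$. By (5) and the values of $\int\phi_k$ in Lemma 1,

$$
f_n-f(x)=\sum_k\Big[D_n(\phi_k)-f(x)\int\phi_k\Big]c_k.
$$

Therefore $E\|f_n-f(x)\|_\infty\le\eta_n\sum_k\|\phi_k\|\to0$. ∎

## 4. WEAK CONVERGENCE OF THE RATIO $R_n(\cdot)$

It remains to divide $S_n$ by $f_n$.

**Theorem** (Mack and Müller [7]). *Assume $f(x)>0$, (A1)–(A4), (B1), (B2), and (W1)–(W5). Then $R_n\Rightarrow R$ in $C[a,b]$, where $R$ is a Gaussian process with continuous paths,*

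$$
ER(t)=\frac{Q(rf)(x)-r(x)Q(f)(x)}{2f(x)}\,t^2,
$$

*and*

$$
\operatorname{cov}(R(s),R(t))=\frac{\operatorname{var}(Y\mid X=x)}{f(x)}\,\frac1{(st)^d}\int w\Big(\frac us\Big)w\Big(\frac ut\Big)\,du.
$$

*Proof.* Propositions 1 and 2 and Slutsky's theorem give $(S_n,f_n)\Rightarrow(S,f(x))$. The map $(y,z)\mapsto y/\max\{z,f(x)/2\}$ is continuous from $C[a,b]^2$ to $C[a,b]$. Hence

$$
\frac{S_n}{\max\{f_n,f(x)/2\}}\Rightarrow R:=\frac{S}{f(x)}.
$$

By (3), the left side equals $R_n$ on the event $\|f_n-f(x)\|_\infty\le f(x)/2$, whose probability tends to one.

By Proposition 1, $R(t)=T(w_t)/f(x)$ almost surely for each $t$. So $R$ is Gaussian, with

$$
ER(t)=\frac{1}{f(x)}\int w_t\beta=\frac{Q(q)(x)}{2f(x)}\,t^2,\qquad
\operatorname{cov}(R(s),R(t))=\frac{v(x)}{f(x)^2}\int w_sw_t.
$$

These are the stated formulas, since $q=rf-r(x)f$ near $x$ and $v(x)=f(x)\operatorname{var}(Y\mid X=x)$. ∎

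*Remark 1.* The adaptation result of [7] follows as usual. Suppose that $\hat t_n\in[a,b]$ is computed from the data and tends in probability to a constant $t^*$. Then $(R_n,\hat t_n)\Rightarrow(R,t^*)$. Applying the continuous map $(y,t)\mapsto y(t)-y(t^*)$ shows that $n^{2/(d+4)}[r_n(\hat t_n)-r_n(t^*)]\to0$ in probability.

*Remark 2.* Condition (W2) was never used. Condition (W5) served only to make $w$ Lipschitz, and (A4) only to make $m$ bounded near $x$. The theorem therefore holds under these weaker requirements, with the other assumptions unchanged.

*Remark 3.* Condition (A3), which the proof in [7] also uses, cannot be omitted. Take symmetric densities $\pi_0$ and $\pi_1$ with the same finite third absolute moment and different variances. Let $f$ be a normal density, and put $p(x,y)=f(x)\pi_0(y)$ and $p(z,y)=f(z)\pi_1(y)$ for $z\ne x$. All the other conditions hold. However, the limit of $R_n$ involves the variance of $\pi_1$, whereas $\operatorname{var}(Y\mid X=x)$ is the variance of $\pi_0$.
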